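# A Three-Quarters Law for Buying Labels from Colluding Clients in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with crowdsourced labels, the server cannot see how many samples a client labels. Zhao, Gong and Mao proposed to pay every client according to the loss of the global model on a single test sample. Clients who are paid on one common number have a reason to coordinate. We ask how accurate a model a budget $B$ can buy from clients who agree on a joint strategy in advance, but who communicate only with the server once they hold data. We consider smooth, strongly convex likelihood models of fixed dimension, with $N\ge2$ clients, $m\le B$ test samples and unit labeling cost. We prove that the optimal excess loss over all mechanisms is of order
$$1\big/\min\{B,\ B^{3/4}(mN\log N)^{1/4}\}.$$
With one test sample and fixed $N$, this is $B^{-3/4}$. Rewards that are affine in the test loss cannot improve on $B^{-1/2}$ by more than a logarithmic factor, whatever the training algorithm. If the clients can talk to each other after labeling, no reward improves on $B^{-1/2}$. The optimal mechanism is federated averaging with a test-loss reward, preceded by a bonus for submitting exactly the same report. Exact agreement takes many samples, so the bonus acts as a proof of labeling work.

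## I. Introduction

Federated learning [2] trains a shared model on data that stay with the clients. When the labels are produced by hand, each label has a cost, and the server cannot check that the cost was paid. A client can label fewer samples than requested, make up the others, and alter the updates that she sends.

Zhao, Gong and Mao [1] addressed this with a mechanism that needs very little verification. After training, the server evaluates the global model $w$ on one test sample $\xi$ and pays client $i$ an amount $\Omega_i-\Phi_i f(w,\xi)$, where $f$ is the loss. They prove truthfulness against unilateral deviations, with the expected loss in each payoff replaced by an upper bound. The slope $\Phi_i$ grows with the square of the assigned mini-batch size. So the range of the reward is quadratic in the amount of work, although the cost of the work is linear.

In this mechanism all rewards move with the same number, so the clients are in effect a team. They could, for example, all install one program that decides how much to label and what to send. Comparing the clients' reports with each other seems useless against such a team, since its members can fabricate matching data. However, FL connects clients to the server and not to each other. A team can fix a strategy beforehand, but its members do not see each other's data. This leads to our question: *how many labels can a bounded budget and a single test sample extract from such a team?*

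There are three difficulties. First, a lower bound must cover every training protocol and every reward. Second, a guarantee must cover every joint strategy, including unequal workloads and fabricated reports. Third, the server cannot tell whether matching reports were computed from data or agreed in advance, except through the test sample.

The answer comes from the following calculation. Suppose that each client labels $n$ samples, rounds her estimate to a common grid of mesh $\delta$, and acts as if the grid point were the true parameter. The test sample detects the rounding only at second order, which costs the team $B\delta^2$. The clients round to different points with probability about $1/(\delta\sqrt n)$, and then they may lose the whole reward. For fixed $N$ the team's total cost is about
$$B\delta^2+\frac{B}{\delta\sqrt n}+n,$$
which is smallest at $n\approx B^{3/4}$. We show that this attack works against every mechanism, and that one simple mechanism leaves the team nothing cheaper.

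Our contributions are the following.

- We show that no training algorithm can substantially improve the reward of [1]. For fixed $N$, the excess loss is $\Omega(1/\sqrt{B\log B})$ at every team optimum and every Nash equilibrium (Theorem 1).
- We show that no mechanism extracts more than $O(B^{3/4}(mN\log N)^{1/4})$ samples from a team. If the clients can talk after labeling, the limit is $O(\sqrt{Bm})$ (Theorem 2).
- We give a mechanism that matches the first limit up to a constant factor, simultaneously in $B$, $N$ and $m$ (Theorems 3 and 4). It does not use the prior, and it takes $O(\log B)$ rounds.

Section II discusses earlier work, and Section III defines the model. Section IV gives the lower bounds on the loss, and Section V gives the mechanism. Section VI lists open problems. All results are analytical, and we report no simulations.

## II. Related Work

**Incentives for Data Collection and FL.** Cai, Daskalakis and Papadimitriou [3] buy hidden effort from sources that report honestly. Ananthakrishnan et al. [4] study linear contracts for one agent and one test point. When the learning curve is $1/n$, their agent's sample size grows with the square root of the slope. A square-root law also appears in the work of Neyman, Noarov and Weinberg [5] on scoring rules for a single expert. Chen, Clinton and Kandasamy [6] allow fabrication and obtain a Nash equilibrium by penalizing disagreement between two contributors, using unbounded payments. Manipulated updates in FL are treated in [7], [8]. These guarantees concern one agent or unilateral deviations. We bound the payments, allow joint deviations, and pass the square-root rate.

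**Peer Prediction and Collusion.** Paying for matching reports is known as output agreement [9]. Collusion-resistant payments are studied in [10], and agreement-based rewards for FL in [11]. Gao, Wright and Leyton-Brown [12] consider agents who can coordinate on a free signal. They show that a large class of peer-prediction mechanisms then needs at least as much ground truth as a mechanism that ignores the peers. In our sampling model, comparing peers helps by a polynomial factor (Remark 4). Our team is the one in the multi-prover rational proofs of Chen, McCauley and Singh [13], whose provers cooperate but cannot communicate. That work characterizes complexity classes, and its provers have no sampling cost.

**Replicable Learning.** Impagliazzo, Lei, Pitassi and Sorrell [14] study algorithms whose independent runs return the same output. They use rounding to a grid, and they show that accuracy $\delta$ with disagreement probability $\rho$ takes about $1/(\rho\delta)^2$ samples. Hopkins et al. [15] relate the problem to tilings and study adaptive sampling. Agreement among many parties without communication is studied in [16]. The rounding in our attack comes from [14], and so does the idea that agreement must fail between two parameters with different answers. We need a Bayesian form of this idea for $N$ parties with different rules and sample sizes, with the sharp dependence on $N$. To our knowledge, the cost of replicability has not been used before to enforce effort, or shown to determine the limit of all mechanisms.

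## III. System Model and Problem Formulation

### A. FL with Crowdsourced Labels

Let $\Theta=[0,1]^d$. A parameter $\theta\in\Theta$ is drawn from a prior with density $\pi$, and nobody observes it. Given $\theta$, all labeled samples are independent with law $P_\theta$ and density $p_\theta$. The clients know $\pi$ and the family $\{p_w\}$. The loss and the population loss of a model $w\in\Theta$ are
$$f(w,\xi)=-\log p_w(\xi),\qquad F_\theta(w)=E_\theta f(w,\xi).$$
We write $E_\theta$ for expectation given $\theta$. The symbol $E$ also averages over $\theta$.

**Labeling.** Each of $N\ge2$ clients chooses a number $n_i\ge0$ of samples to label. As in [1], this effort is hidden and is fixed before training. A sample costs one unit, which covers its label and the computation on it. We write $S=\sum_i n_i$. Fabricating data is free.

**Training and Reporting.** The clients then exchange messages with the server for finitely many rounds. A client's message may be any measurable function of her samples, the messages she has received, and random coins. The coins may be shared among the clients, but they are independent of $\theta$ and of all samples. A *profile* consists of the numbers $n_i$ and these message rules. It covers random labels, small mini-batches and rescaled gradients, which are the deviations considered in [1].

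### B. Incentive Mechanisms for a Team

The server holds $m$ test samples $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$ and a budget $B$, where $1\le m\le B$.

**Definition 1.** A *mechanism* is a protocol, possibly randomized, in which the server outputs a model $w\in\Theta$ and pays the clients a total reward $r\in[0,B]$. The server's messages, $w$ and $r$ may depend on $\boldsymbol\xi$ and on all messages received.

The excess training loss and the team's payoff are
$$\epsilon=E[F_\theta(w)-F_\theta(\theta)],\qquad U=E[r]-S .$$

**Definition 2.** A profile is *team-optimal* if its payoff is at least $\sup U-\frac12$, where the supremum is over all profiles.

The slack ensures that such profiles exist. Labeling nothing gives $U\ge0$, so a team never has to lose by participating. Each of our bounds holds for *every* team-optimal profile.

Definition 2 also has a meaning without side payments. If every client is paid the same amount $r$, then $U$ is an exact potential of the clients' game [17], and its maximizers are Nash equilibria. Our results then describe these equilibria, with $B$ as the cap on each client's reward.

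## IV. Training Loss Analysis

We work under three assumptions, with constants $L\ge1$ and $\mu>0$.

**Assumption 1.** The loss $f(\cdot,\xi)$ is twice continuously differentiable on $\Theta$, and $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $L$.

**Assumption 2.** For each $\theta$, the function $F_\theta$ is $\mu$-strongly convex on $\Theta$.

**Assumption 3.** The prior satisfies $1/L\le\pi\le L$.

Assumptions 1 and 2 hold for logistic regression with bounded features whose second-moment matrix is nonsingular. Throughout, $c$ and $C$ are positive constants that depend only on $d,L,\mu$ and may change from line to line. Logarithms are natural, and $e_j$ is the $j$th unit vector.

Differentiating $\int p_w=1$ gives $\nabla F_\theta(\theta)=0$. Hence
$$\tfrac\mu2\|w-\theta\|^2\le F_\theta(w)-F_\theta(\theta)=\mathrm{KL}(P_\theta\|P_w)\le\tfrac L2\|w-\theta\|^2. \tag{1}$$

We begin with two standard facts, proved in Appendix A.

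**Lemma 1.** Every mechanism and profile satisfy $\epsilon\ge c/(S+m)$.

The second fact concerns SGD with geometrically growing mini-batches [18]. Let $q=1-\mu/(2L)$ and $b_t=\lceil q^{-t}\rceil$. Let $w_0$ be the center of $\Theta$, and let $\Pi$ be the projection onto $\Theta$. Given $n\ge0$ samples, iterate
$$w_t=\Pi(w_{t-1}-g_t/L),$$
where $g_t$ is the average of $\nabla f(w_{t-1},\cdot)$ over $b_t$ unused samples. Stop when too few samples remain, and call the last iterate $\hat\theta_n$.

**Lemma 2.** The procedure takes at most $(2L/\mu)\log(n+1)$ steps. For all $\theta\in\Theta$ and $\alpha\ge2$,
$$\big(E_\theta\|\hat\theta_n-\theta\|^\alpha\big)^{1/\alpha}\le C\sqrt{\alpha/(n+1)}.$$

Our first theorem keeps the reward of [1] and lets the server choose any training protocol.

**Theorem 1.** Let $m=1$, and suppose that the test sample $\xi$ is used only for payment. Suppose that client $i$ is paid $\Omega_i-\Phi_if(w,\xi)$, with constants $\Omega_i$ and $\Phi_i\ge0$, and that the total lies in $[0,B]$ for all $w\in\Theta$ and all $\xi$. Then every team-optimal profile has
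$$\epsilon\ge \frac{c}{\sqrt{NB\log(eNB)}},$$
and every profile that is a Nash equilibrium has $\epsilon\ge c/\sqrt{B\log(eB)}$.

Appendix B contains the proof.

**Remark 1.** One might try a fragile training algorithm, which returns a bad model whenever the reports look careless. This does not help. A client can replace one label by a synthetic one while changing the expected loss by only a small fraction of its current value. When that value is small, the saving outweighs the penalty.

We now allow arbitrary rewards. Define
$$S_N^*=\min\{B,\ B^{3/4}(mN\log N)^{1/4}\}.$$

A *plan* specifies each client's messages as a function of the messages she has received, with no use of data or coins. For a plan $a$, let $B\,u(a,\theta)$ be its expected reward given $\theta$, and let $V(\theta)=\sup_a u(a,\theta)$. Thus $BV(\theta)$ is what the team could earn if it were told $\theta$.

Fixing the clients' samples and coins turns any profile into a plan. Given $\theta$, these samples and coins are independent of the test samples and the server's coins. Therefore every profile satisfies
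$$U\le B\,E[V(\theta)]-S. \tag{2}$$
The next lemma shows that the team can nearly collect this full-information reward.

**Lemma 3.** In every mechanism with $N$ clients, $\sup U\ge B\,E[V(\theta)]-CS_N^*$.

**Theorem 2.** (a) In every mechanism, every team-optimal profile has $S\le CS_N^*$ and $\epsilon\ge c/S_N^*$.

(b) If the clients can also send messages to each other after labeling, then every team-optimal profile has $S\le C\sqrt{Bm}$ and $\epsilon\ge c/\sqrt{Bm}$.

Both statements are proved in Appendix C.

**Remark 2.** If labeling were observable, the budget would buy $B$ samples and a loss of order $1/B$. Part (a) shows that this rate is out of reach unless $mN\log N$ is at least of order $B$. The bound holds even if the server knows the prior, uses many rounds, and inspects all the reported data.

## V. An Optimal Incentive Mechanism

### A. Mechanism Design

The mechanism scores a report $v$ against the test samples with a function $\phi(v,\boldsymbol\xi)\in[\frac12,1]$. For a single test sample, the report is a model $v\in\Theta$, and
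$$\phi(v,\xi)=\frac34-\frac{f(v,\xi)}{4L}.$$
For $m\ge2$, we need a bounded score that is $m$ times as sensitive. Let $g=-\partial_1f(w_0,\cdot)$ and $\omega=\mu/(2L^3\sqrt m)$. The report is a complex number with $|v|\le1$, and
$$\phi(v,\boldsymbol\xi)=1-\tfrac18|v-Z|^2,\qquad Z=\exp\Big(\mathrm i\,\omega\sum_{j=1}^m g(\xi_j)\Big).$$

**Definition 3.** The *unanimity mechanism* with $K\ge2$ clients has three steps.

1. Each client submits a report $v_i$. The server sends nothing until all reports have arrived.
2. The server runs $T=\lceil(2L/\mu)\log(B+1)\rceil$ rounds of federated averaging from $w_0$. In round $t$ it broadcasts $w_{t-1}$, receives a vector $g_{i,t}\in\mathbb R^d$ from each client, and sets
$$w_t=\Pi\Big(w_{t-1}-\frac1{LK}\sum_i g_{i,t}\Big).$$
3. The server outputs $w_T$ and pays
$$r=\frac B2\,\mathbf 1\{v_1=\dots=v_K\}\,\phi(v_1,\boldsymbol\xi)+\frac B2\Big(\frac34-\frac{f(w_T,\xi_1)}{4L}\Big). \tag{3}$$

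The second term of (3) has the form of the reward in [1]. The first term is the unanimity bonus. The reports $v_i$ play no role in training.

**Theorem 3.** There is a constant $c_1\in(0,1]$, depending only on $d,L,\mu$, with the following property. If $mK\log K\le c_1B$, then every team-optimal profile of the unanimity mechanism satisfies
$$S+1\ge cS_K^*\qquad\text{and}\qquad \epsilon\le C/S_K^*.$$

The proof uses three lemmas. Define the regret of a report by
$$R(v,\theta)=\max_{v'}E_\theta\phi(v',\boldsymbol\xi)-E_\theta\phi(v,\boldsymbol\xi).$$
The first lemma says that one report cannot be good for two different parameters.

**Lemma 4.** There is a cube $Q\subset\Theta$, whose side $c_0$ depends only on $d,L,\mu$, such that
$$R(v,\theta)+R(v,\theta')\ge c\,m\|\theta-\theta'\|^2$$
for every report $v$ and all $\theta,\theta'\in Q$ that differ only in the first coordinate, by at most $c_0/\sqrt m$.

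Appendix D contains the proof.

For the next two lemmas, fix a profile and fix its coins. Each $v_i$ is then a function of client $i$'s samples, so the reports are independent given $\theta$. Call $\theta$ *settled with value $v$* if
$$P_\theta(v_1=\dots=v_K=v)\ge0.9 .$$
Let $h=\sqrt{K\log K/(L(S+1))}$.

**Lemma 5.** Two parameters that are settled with different values are at distance at least $h$.

*Proof.* Let $\theta,\theta'$ be settled with values $v\ne v'$. By independence and the inequality $1-x\le-\log x$,
$$\sum_i\big[P_\theta(v_i\ne v)+P_{\theta'}(v_i\ne v')\big]\le2\log\tfrac{10}{9}<\tfrac14 .$$
At least $K/2$ clients have $n_i\le2S/K$. One of these clients therefore satisfies
$$P_\theta(v_i\ne v)+P_{\theta'}(v_i=v)<\frac1{2K}.$$
The Bretagnolle–Huber inequality [19] states that, for any two laws $P,P'$ and any event $A$,
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}. \tag{4}$$
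Applying it to this client's samples and using (1), we get
$$\log K<\tfrac12n_iL\|\theta-\theta'\|^2\le\frac{(S+1)L}{K}\|\theta-\theta'\|^2. \qquad\square$$

Now let
$$\varrho(\theta)=\max_vE_\theta\phi(v,\boldsymbol\xi)-E_\theta\big[\mathbf 1\{v_1=\dots=v_K\}\phi(v_1,\boldsymbol\xi)\big]$$
be the team's shortfall on the bonus.

**Lemma 6.** $E[\varrho(\theta)]\ge c\min\{1,\ (mK\log K/(S+1))^{1/3}\}$.

*Proof.* The reports are independent of $\boldsymbol\xi$ given $\theta$, and $\phi\ge\frac12$. Hence
$$\varrho(\theta)\ge\tfrac12P_\theta(\text{not unanimous})+E_\theta\big[\mathbf 1\{\text{unanimous}\}R(v_1,\theta)\big].$$
If $\theta$ is settled with value $v$, this gives $\varrho(\theta)\ge0.9R(v,\theta)$.

We claim that $\varrho(\theta)\ge1/40$ if $\theta$ is unsettled. It suffices to show that $\theta$ is settled whenever unanimity has probability at least $0.95$. In that case, independence gives
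$$0.95\le P_\theta(v_1=v_2)\le\max_vP_\theta(v_1=v).$$
For the maximizing $v$, all reports equal $v$ with probability at least $0.9$, which proves the claim.

Set $\delta=\min\{(h/m)^{1/3},\ c_0/(3\sqrt m)\}$. Let $J\subset Q$ be a segment of length $3\delta$ parallel to $e_1$. We show that
$$\int_J\varrho\ge c\,m\delta^3. \tag{5}$$

*Case 1: $J$ contains settled points $x<y$ with different values.* Let $x'$ be the supremum of the points in $[x,y]$ that are settled with the value of $x$. By Lemma 5, $x'\le y-h$, and the interval $(x',x'+h)$ contains no settled point. So $\int_J\varrho\ge h/40\ge m\delta^3/40$.

*Case 2: all settled points of $J$, if any, have the same value.* Take $\theta$ in the first third of $J$, and let $\theta'=\theta+2\delta e_1$. If one of the two points is unsettled, then $\varrho(\theta)+\varrho(\theta')\ge1/40\ge m\delta^2/40$. If both are settled, Lemma 4 gives $\varrho(\theta)+\varrho(\theta')\ge c\,m\delta^2$. Integrating over $\theta$ gives (5).

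Every line through $Q$ in direction $e_1$ contains at least $c_0/(6\delta)$ non-overlapping segments of this kind. Sum (5) over them, integrate over the other coordinates, and use $\pi\ge1/L$. This gives
$$E[\varrho(\theta)]\ge c\,m\delta^2=c\min\{(mh^2)^{1/3},\ c_0^2/9\}. \qquad\square$$

The bound in Lemma 6 does not depend on the coins, so it also holds after averaging over them.

*Proof of Theorem 3.* Let $M=mK\log K\le B$, so that $S_K^*=B^{3/4}M^{1/4}\ge1$. A team that knew $\theta$ could submit the best report unanimously. It could also move the model to $\theta$ in the first round and then send zeros. This plan maximizes both terms of (3). Consequently every profile satisfies
$$U=B\,E[V(\theta)]-\frac B2E[\varrho(\theta)]-\frac{B}{8L}\,\epsilon-S. \tag{6}$$

Take a team-optimal profile. By (6) and Lemma 3, $\frac B2E[\varrho(\theta)]\le CS_K^*$. Lemma 6 then gives
$$\min\Big\{1,\Big(\frac{M}{S+1}\Big)^{1/3}\Big\}\le C_1\Big(\frac MB\Big)^{1/4},$$
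where $C_1$ depends only on $d,L,\mu$. Choose $c_1$ so that $C_1c_1^{1/4}<1$. The minimum cannot then equal $1$, and so
$$S+1\ge C_1^{-3}B^{3/4}M^{1/4}=C_1^{-3}S_K^*.$$

It remains to show that these samples are used for training. Consider the profile that keeps the sample sizes and the reports $v_i$, and behaves as follows in Step 2. The clients assign $n=\min\{S,\lfloor B\rfloor\}$ of their samples, by index, to the mini-batches of Lemma 2. In round $t$, client $i$ sends $K/b_t$ times the sum of her gradients in batch $t$. After the last batch, everyone sends zeros. This takes at most $T$ rounds and gives $w_T=\hat\theta_n$. By (1) and Lemma 2, its excess loss is at most $C/(n+1)$.

This change affects only the term $B\epsilon/(8L)$ in (6), and it cannot gain more than $\frac12$. Hence
$$\epsilon\le\frac{C}{n+1}+\frac{4L}{B}\le\frac{C}{S_K^*}. \qquad\square$$

**Remark 3.** The two terms of (3) have different roles. The bonus makes the clients label, since they need precise estimates in order to round them to the same value. The test-loss term makes them use those labels in training. Without the bonus, comparison with $\hat\theta_n$ for $n=\lfloor\sqrt B\rfloor$ gives $\epsilon=O(B^{-1/2})$. So for $m=1$, Theorem 2(b) is tight, and Theorem 1 is tight up to a logarithmic factor for fixed $N$. The order of the steps is important, because a broadcast global model would give the clients a channel for reaching agreement.

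### B. Optimal Number of Participants

More participants make unanimity harder, which increases the amount of labeling. With too many participants, the team may give up on an accurate common report. The server should invite as many clients as Theorem 3 allows.

**Theorem 4.** Let $\epsilon^*$ be the infimum, over all mechanisms, of the worst excess loss of a team-optimal profile. For all $N\ge2$ and $1\le m\le B$,
$$\frac{c}{S_N^*}\le\epsilon^*\le\frac{C}{S_N^*}.$$

*Proof.* The lower bound is Theorem 2(a). For the upper bound, let $K$ be the largest integer in $[2,N]$ with $mK\log K\le c_1B$, and run the unanimity mechanism with $K$ clients. If $K=N$, Theorem 3 gives the claim.

If $K<N$, then
$$mK\log K\ge\tfrac13m(K+1)\log(K+1)>c_1B/3 .$$
Hence $S_K^*\ge cB\ge cS_N^*$, and Theorem 3 again gives the claim.

If no such $K$ exists, then $m\ge cB$. The server pays nothing and applies Lemma 2 to its test samples, which gives $\epsilon\le C/B$. $\square$

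**Remark 4.** With one test sample and fixed $N$, obtaining $S$ labels from a team takes a budget of order $S^{4/3}$. It takes order $S^2$ if the clients can talk after labeling. The same quadratic budget is needed if the server runs a separate mechanism with each client, as Theorem 2(b) applied to each of them shows. Thus comparing reports is useful even against clients who choose their strategies jointly.

## VI. Conclusion and Future Work

We determined, up to constant factors, the accuracy that a bounded budget can buy from FL clients who coordinate in advance and communicate only with the server. One calculation, the cost of exact agreement without communication, gives both the best attack and the best mechanism. Adding a unanimity bonus to the test-loss reward improves the excess loss from $B^{-1/2}$ to $B^{-3/4}$, and no mechanism does better.

Three questions remain open. First, our constants depend on the dimension. The connection with tilings in [15] suggests that the sharp dependence is an isoperimetric problem. Second, our clients share one data distribution, whereas [1] allows heterogeneous data. Third, Theorem 3 relies on the sample sizes being fixed beforehand. A client who labels sequentially could stop early when her estimate is far from a grid boundary. A heuristic calculation suggests that the exponent then becomes $2/3$, but we have not proved this.

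## Appendix

For a random vector $X$, write $[X]_\alpha=(E_\theta\|X\|^\alpha)^{1/\alpha}$. We use Hoeffding's inequality in the following form. If $Y_1,\dots,Y_n$ are independent, centered and bounded by $b$ in absolute value, then their average $\bar Y$ satisfies $[\bar Y]_\alpha\le Cb\sqrt{\alpha/n}$ for all $\alpha\ge2$.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $s=1/(2\sqrt{S+m})$. For $\theta$ with first coordinate at most $\frac12$, put $\theta'=\theta+se_1$. By (1), the KL divergence between the laws of all $S+m$ samples under $\theta$ and $\theta'$ is at most $L/8$.

Apply (4) to the event $\langle w-\theta,e_1\rangle>s/2$. With (1), this shows that the conditional excess losses at $\theta$ and $\theta'$ sum to at least $cs^2$. Integrating over $\theta$ and using $\pi\ge1/L$ proves the lemma. $\square$

*Lemma 2.* We have $\nabla F_\theta(w)=H(w-\theta)$, where $H$ is the average Hessian on the segment from $\theta$ to $w$. Since $\mu I\preceq H\preceq LI$ and $\Pi$ is nonexpansive,
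$$\|w_t-\theta\|\le q\|w_{t-1}-\theta\|+\|g_t-\nabla F_\theta(w_{t-1})\|/L .$$
Apply Hoeffding's inequality to each coordinate, conditionally on $w_{t-1}$. This gives
$$[w_t-\theta]_\alpha\le q\,[w_{t-1}-\theta]_\alpha+C\sqrt\alpha\,q^{t/2}.$$
Summing the geometric series, we obtain $[w_t-\theta]_\alpha\le C\sqrt\alpha\,q^{t/2}$.

Suppose that the procedure stops after $t$ steps. Then $n+1\le b_1+\dots+b_{t+1}\le Cq^{-t}$, which gives the moment bound. Also $q^{-t}\le n+1$ and $\log(1/q)\ge\mu/(2L)$, which bounds the number of steps. $\square$

### B. Proof of Theorem 1

Fix a profile. Its excess loss $\epsilon$ lies in $(0,2L]$. Put $\lambda(\epsilon)=2+\log(2L/\epsilon)$. The deviation below hides a synthetic sample among real ones, an idea from sample amplification [20]. We need its effect relative to $\epsilon$, so a bound in total variation would not suffice.

**Lemma 7.** A client with $n\ge1$ samples has a strategy with $n-1$ samples that increases the excess loss by at most $C\epsilon\lambda(\epsilon)/n$.

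*Proof.* Let $k=\lfloor n/2\rfloor$. The client labels $n-1$ samples and computes $\hat\theta=\hat\theta_k$ from the first $k$. She draws one synthetic sample from $P_{\hat\theta}$ and inserts it at a uniformly random position among $k+1,\dots,n$. She then follows her original rule on the resulting list $(z_1,\dots,z_n)$.

Given $\theta$, this list has density $1+Y$ with respect to $P_\theta^{\,n}$, where
$$Y=\frac1{n-k}\sum_{j>k}\Big(\frac{p_{\hat\theta}(z_j)}{p_\theta(z_j)}-1\Big).$$
Under $P_\theta^{\,n}$, and conditionally on the first $k$ samples, the summands are independent, centered and bounded by $Le^{2L}\|\hat\theta-\theta\|$. Hoeffding's inequality and Lemma 2 give, for every $\theta$,
$$[Y]_\alpha\le C\sqrt{\frac{\alpha}{n-k}}\sqrt{\frac{\alpha}{k+1}}\le\frac{C\alpha}{n}.$$

Let $\ell=F_\theta(w)-F_\theta(\theta)\in[0,2L]$. The increase in excess loss is $E[\ell Y]$, computed under the original profile. By Hölder's inequality,
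$$E[\ell Y]\le\epsilon\,(2L/\epsilon)^{1/\alpha}\cdot C\alpha/n .$$
Taking $\alpha=\lambda(\epsilon)$ proves the lemma. $\square$

Let $\Phi=\sum_i\Phi_i$. By (1), the values of $f$ span an interval of length at least $\mu/2$, so $\Phi\le2B/\mu$. The model $w$ is independent of $\xi$ given $\theta$, so client $i$'s expected reward is a constant minus $\Phi_i\epsilon$.

The deviation of Lemma 7 saves one unit of cost. At a team-optimal profile it gains at most $\frac12$ for the team, so $n_i\le C\Phi\epsilon\lambda(\epsilon)$ for every $i$. At a Nash equilibrium it gains nothing for the client, so $n_i\le C\Phi_i\epsilon\lambda(\epsilon)$. Summing over the clients gives $S\le CX\epsilon\lambda(\epsilon)$, with $X=NB$ in the first case and $X=B$ in the second.

Lemma 1 now gives
$$c\le\epsilon(S+1)\le\epsilon+CX\epsilon^2\lambda(\epsilon).$$
The right side is increasing in $\epsilon$ on $(0,2L]$. At $\epsilon=c'/\sqrt{X\log(eX)}$, it is at most $c'+Cc'^2(3+\log(2L/c'))$. This is less than $c$ when $c'$ is a small enough constant, which proves both bounds. $\square$

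### C. Proofs of Lemma 3 and Theorem 2

For each $t\in\Theta$, choose a plan $a_t$ with $u(a_t,t)\ge V(t)-1/B$. The next lemma says that using the plan for a nearby parameter costs only a second-order amount on average. It is an integrated form of the classical approximation of convex functions by tangent planes [21].

**Lemma 8.** For each $x>0$ there is a function $\Gamma_x\ge0$ on $\Theta$ with $E[\Gamma_x(\theta)]\le Cmx^2$ such that
$$V(\theta)-u(a_t,\theta)\le\Gamma_x(\theta)+2/B$$
for all $t,\theta\in\Theta$ with $\|t-\theta\|_\infty\le x$.

*Proof.* We can write $u(a,\theta)=E_\theta\,\kappa_a(\boldsymbol\xi)$, where $\kappa_a\in[0,1]$ is $r/B$ averaged over the server's coins. Let $G=\sum_j\nabla f(\theta,\xi_j)$. Differentiating in $\theta$ gives
$$\nabla u=-E_\theta[\kappa_aG],\qquad \nabla^2u=E_\theta\Big[\kappa_a\Big(GG^\top-\sum_j\nabla^2f(\theta,\xi_j)\Big)\Big]\succeq-mLI .$$
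So $\tilde u(a,\theta)=u(a,\theta)+\frac{mL}2\|\theta\|^2$ is convex on $\Theta$. Its gradient has norm at most $\Lambda=mL(1+\sqrt d)$.

Let $W$ be the supremum of the tangent planes of all the functions $\tilde u(a,\cdot)$ at all points of $\Theta$. Then $W$ is convex and $\Lambda$-Lipschitz on $\mathbb R^d$. On $\Theta$ it equals $V+\frac{mL}2\|\cdot\|^2$.

Let $z=t-\theta$, and let $A$ be the tangent plane of $\tilde u(a_t,\cdot)$ at $t$. Then
$$\tilde u(a_t,\theta)\ge A(\theta)=2A(t)-A(\theta+2z)\ge2W(\theta+z)-2/B-W(\theta+2z).$$
Choose a subgradient $\gamma$ of $W$ at $\theta$, and put $D(y)=W(\theta+y)-W(\theta)-\langle\gamma,y\rangle$. This function is convex and nonnegative. The last display gives
$$V(\theta)-u(a_t,\theta)\le D(2z)-2D(z)+2/B\le D(2z)+2/B .$$

Let $b=2dx$. The vector $2z$ lies in the convex hull of the points $\pm be_j$. Therefore
$$D(2z)\le\sum_{j=1}^d\big[W(\theta+be_j)+W(\theta-be_j)-2W(\theta)\big]=:\Gamma_x(\theta).$$

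For any $\Lambda$-Lipschitz function $\bar W$ on $\mathbb R$,
$$\begin{aligned}
&\int_0^1\big[\bar W(s+b)+\bar W(s-b)-2\bar W(s)\big]ds\\
&\qquad=\int_0^b\big[\bar W(1+s)-\bar W(1+s-b)+\bar W(s-b)-\bar W(s)\big]ds\le2\Lambda b^2 .
\end{aligned}$$
Apply this in each coordinate. Since $\Gamma_x\ge0$ and $\pi\le L$, we get $E[\Gamma_x(\theta)]\le2Ld\Lambda b^2\le Cmx^2$. $\square$

*Proof of Lemma 3.* Write $S^*=S_N^*$ and $M=mN\log N$. If $M\ge B$, then $S^*=B$ and labeling nothing suffices. Otherwise $S^*=B^{3/4}M^{1/4}$ and $1\le M\le S^*\le B$. Set
$$n=\lceil S^*/N\rceil,\qquad \delta=1\big/\big\lceil\sqrt{Bm/S^*}\,\big\rceil,$$
and partition $\Theta$ into cubic cells of side $\delta$.

Each client $i$ labels $n$ samples and computes her estimate $\hat\theta^{(i)}$ as in Lemma 2. She finds the center $t_i$ of the cell that contains it, and follows her part of the plan $a_{t_i}$.

Lemma 2 with $\alpha=2+\log N$ gives, for every $\theta$,
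$$E_\theta\max_i\|\hat\theta^{(i)}-\theta\|^2\le N^{2/\alpha}\,\frac{C\alpha}{n}\le\frac{C\log N}{n}=:\sigma^2 .$$
By Markov's inequality, the probability that some estimate lies outside the cell of $\theta$ is at most
$$E\sum_{j=1}^d\min\Big\{1,\frac{\sigma^2}{\operatorname{dist}(\langle\theta,e_j\rangle,\delta\mathbb Z)^2}\Big\}\le\frac{4Ld\,\sigma}{\delta}.$$

Outside this event, all clients follow the plan for the center of the cell of $\theta$. Lemma 8 therefore gives
$$U\ge B\,E[V(\theta)]-CBm\delta^2-2-CB\sigma/\delta-Nn .$$
We have $Bm\delta^2\le S^*$ and $Nn\le S^*+N\le CS^*$. Finally, $\sigma^2\le CM/(mS^*)$ and $1/\delta\le2\sqrt{Bm/S^*}$, so
$$B\sigma/\delta\le CB^{3/2}M^{1/2}/S^*=CS^*. \qquad\square$$

*Proof of Theorem 2.* (a) By (2) and Lemma 3, a team-optimal profile has $S\le CS_N^*+\frac12$. Since $1\le m\le S_N^*$, Lemma 1 gives $\epsilon\ge c/S_N^*$.

(b) Treat the team as a single client, so that a plan may use all messages received by any member. Inequality (2) and Lemmas 1 and 8 remain valid.

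One member labels $n=\lceil\sqrt{Bm}\rceil$ samples. She announces the center $t$ of the cell that contains $\hat\theta_n$, in the grid of side $\delta=1/\lceil\sqrt n\rceil$. The team then follows $a_t$.

Lemma 2 with $\alpha=4$ gives $P_\theta(\|t-\theta\|_\infty>2^j\delta)\le C16^{-j}$ for all $\theta$ and all $j\ge0$. By Lemma 8,
$$E[V(\theta)-u(a_t,\theta)]\le\frac2B+E[\Gamma_\delta]+C\sum_{j\ge0}16^{-j}E[\Gamma_{2^{j+1}\delta}]\le\frac2B+\frac{Cm}{n}.$$
Hence $\sup U\ge B\,E[V(\theta)]-C\sqrt{Bm}$. The conclusion follows as in (a), because $m\le\sqrt{Bm}$. $\square$

### D. Proof of Lemma 4

For $m=1$, (1) gives $R(v,\theta)\ge\frac{\mu}{8L}\|v-\theta\|^2$. The claim follows from the triangle inequality, with $Q=\Theta$.

Let $m\ge2$. Put $\varphi(\theta)=E_\theta e^{\mathrm i\omega g}$ and $\psi(\theta)=E_\theta Z=\varphi(\theta)^m$. Then $R(v,\theta)=\frac18|v-\psi(\theta)|^2$, so
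$$R(v,\theta)+R(v,\theta')\ge\tfrac1{16}|\psi(\theta)-\psi(\theta')|^2. \tag{7}$$

Let $s_\theta=-\partial_1f(\theta,\cdot)$, which has mean zero under $P_\theta$. Differentiating $\int p_w=1$ twice gives
$$E_{w_0}[g\,s_{w_0}]=\partial_1^2F_{w_0}(w_0)\ge\mu .$$
The function $\theta\mapsto E_\theta[g\,s_\theta]$ is $2L^3$-Lipschitz. It is therefore at least $\mu/2$ on a cube $Q$ centered at $w_0$, whose side depends only on $d,L,\mu$.

We have $\partial_1\varphi=E_\theta[(e^{\mathrm i\omega g}-1)s_\theta]$ and $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$. So on $Q$,
$$|\partial_1\varphi|\ge\frac{\omega\mu}2-\frac{\omega^2L^3}2\ge\frac{\omega\mu}4 .$$
Also $|\varphi|\ge1-\omega^2L^2/2\ge1-1/(8m)$, so $|\varphi|^{m-1}\ge\frac12$. It follows that $|\partial_1\psi|\ge m\omega\mu/8\ge c\sqrt m$ on $Q$.

On the other hand,
$$|\partial_1^2\psi|\le E_\theta\Big(\sum_js_\theta(\xi_j)\Big)^2+mL\le m(L^2+L).$$
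Shrink $Q$ so that its side $c_0$ is a small enough constant. Taylor's theorem then gives $|\psi(\theta)-\psi(\theta')|\ge c\sqrt m\,\|\theta-\theta'\|$ for the pairs in the lemma. Substituting in (7) completes the proof. $\square$
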